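\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\LL}{\mathscr{L}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Moderate deviation principle]
{Moderate deviation principle from every initial point for non-contracting Markov chain with singular noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the moderate deviation principle (MDP) for
$$
S^\alpha_n=\frac{1}{n^\alpha}\sum_{i=1}^nH(X_{i-1}),\qquad X_n=f(X_{n-1})+\xi_n,
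$$
where $H$ is Lipschitz and the invariant measure is unique and aperiodic. The chain lives on a torus, or in $\R^d$ with bounded noise and dissipative $f$. The map $f$ is Lipschitz with an arbitrary constant, and is piecewise a $C^1$ diffeomorphism. The noise satisfies Cram\'er's condition, and may be carried by a set of dimension zero. We prove the MDP from \emph{every} initial point for all $\alpha$ in an interval $(\alpha_0,1)$. If the noise also expands small sets, as Cantor measures do, then $\alpha_0=\frac12$. The main tool is an expansion theorem: under Cram\'er's condition, convolution enlarges by any prescribed factor every set that is thin at sufficiently many scales.
\end{abstract}

\section{Introduction and discussion}\label{sec-1}

Consider the Markov chain
\begin{equation}\label{rec}
X_n=f(X_{n-1})+\xi_n,\qquad X_0=x,
\end{equation}
driven by i.i.d. random vectors $\xi_n$ with law $\nu$. Let $P$ be its transition operator and $\mu$ its invariant measure. For a Lipschitz function $H$ with values in $\R^{d'}$ and $\int H\,d\mu=0$, put
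$$
S_n=\sum_{i=1}^nH(X_{i-1}),\qquad S_n^\alpha=n^{-\alpha}S_n,\qquad \tfrac12<\alpha<1 .
$$
We say that $(S_n^\alpha)_{n\ge1}$ obeys the MDP if it satisfies the large deviation principle with the rate of speed $n^{-(2\alpha-1)}$ and the rate function
$$
I(y)=\sup_\lambda\Big(\langle\lambda,y\rangle-\tfrac12\langle\lambda,B\lambda\rangle\Big),
$$
where
\begin{equation}\label{B}
B=\int HH^*\,d\mu+\sum_{n\ge1}\int\big[H(P^nH)^*+(P^nH)H^*\big]d\mu .
\end{equation}

Two kinds of hypotheses are known to give the MDP from every initial point. If the noise has a density, little is required of $f$ beyond stability, because the theory of irreducible chains applies (see Meyn and Tweedie \cite{MT}, de Acosta and Chen \cite{AC}, Djellout and Guillin \cite{DG}). If $f$ is a contraction, no smoothness of the noise is needed. This is the result of Delyon, Juditsky and Liptser \cite{DJL}, which is our starting point. The later general criteria of \cite{DMPU}, \cite{MPR} and \cite{Ji} assume a quantitative weak dependence, which is usually checked by one of these two mechanisms.

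In this paper we give up both hypotheses. The map may be chaotic, and every transition probability $P^n(x,\cdot)$ may be singular with respect to $\mu$. A typical example is the standard map of $\T^2$,
$$
f(x_1,x_2)=(x_1+x_2+a\sin2\pi x_1,\ x_2+a\sin 2\pi x_1),
$$
with any $a$, perturbed in each coordinate by independent Cantor noises of any positive amplitude. For it we obtain the MDP for all $\alpha$ and all $x$. Our results do not contain those of \cite{DJL}, where the noise may be discrete and unbounded.

The difficulty lies in the initial point. Suppose that initial densities converge to equilibrium at a rate $\kappa^n$. To replace $\delta_x$ by a density without changing $S_n$ appreciably, one must smooth it at the scale $\Lip(f)^{-n}$. The resulting density has size $\Lip(f)^{dn}$, which in general overwhelms $\kappa^n$. One has to show that the chain spreads by itself, until it has almost full dimension at an exponentially small scale.

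This scheme, growth of dimension followed by a spectral estimate, is familiar from the work of Bourgain, Furman, Lindenstrauss and Mozes \cite{BFLM} on random automorphisms of the torus. For random nonlinear maps under hyperbolicity assumptions, see the equidistribution results of Brown, Lee, Obata and Ruan \cite{BLOR} and the spectral estimates of DeWitt and Dolgopyat \cite{DD}. Here $f$ has neither algebraic nor hyperbolic structure, so the growth must come from the noise. The theorems of Hochman \cite{Ho} and of Rossi and Shmerkin \cite{RS} on growth of dimension under convolution require noise of positive dimension.

Our main tool is Theorem \ref{th-exp}. Cram\'er's condition says directly that convolution with $\nu$ enlarges small sets by \emph{some} factor greater than one. We show that for sets that are thin at enough scales this factor is \emph{arbitrarily large}, and so beats the compression by $f$. The proof uses Gaussian random matrices to count the frequencies that can resist the noise.

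\section{Formulation of main results}\label{sec-2}

We first consider \eqref{rec} on $\T^d=\R^d/\Z^d$, with the distance induced by the maximum norm. The Haar measure of $A$ is $|A|$, and $A^r$ is its closed $r$-neighborhood. Write $e_k(x)=e^{2\pi i\langle k,x\rangle}$ and $\hat\nu(k)=\int e_k\,d\nu$.

\begin{assumption}\label{as-f}
The map $f$ is Lipschitz. There is a finite partition of $\T^d$ into Borel sets with boundaries of measure zero, on each of which $f$ coincides with a $C^1$ diffeomorphism defined on a neighborhood of its closure.
\end{assumption}

\begin{assumption}[Cram\'er's condition]\label{as-C}
For some $\rho\in(0,1)$, $|\hat\nu(k)|\le\rho$ for all $k\in\Z^d\setminus\{0\}$.
\end{assumption}

This is equivalent to $\varlimsup_{k\to\infty}|\hat\nu(k)|<1$, since the equality $|\hat\nu(k)|=1$ passes to the multiples of $k$.

\begin{assumption}\label{as-E}
The invariant measure is unique and aperiodic: each power of $P$ has only one invariant probability measure, $\mu$.
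\end{assumption}

\begin{theorem}\label{th-1}
Under Assumptions \ref{as-f}--\ref{as-E}, there is $\beta\in(0,1)$, depending only on $f$ and $\nu$, with the following property. For every Lipschitz $H$ with $\int H\,d\mu=0$ there are $\lambda_0,C>0$ and an analytic function $\Lambda(\lambda)=\frac12\langle\lambda,B\lambda\rangle+O(\|\lambda\|^3)$ such that
\begin{equation}\label{main}
\sup_{x\in\T^d}\big|\log\E_xe^{\langle\lambda,S_n\rangle}-n\Lambda(\lambda)\big|\le Cn^\beta,
\qquad \|\lambda\|\le\lambda_0,\ n\ge1 .
\end{equation}
In particular, $(S_n^\alpha)_{n\ge1}$ obeys the MDP for every initial point and every $\alpha\in(\frac{1+\beta}2,1)$.
\end{theorem}

We do not know whether Cram\'er's condition alone gives all $\alpha>\frac12$ from every point. We obtain the full range under an additional condition. Call a Borel set $V$ \emph{$(c,K)$-expanding} if
$$
\int|(A+z)\setminus G|\,\nu(dz)\ge c|A|
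\quad\text{for all Borel $A\subset V$ and $G$ with $|G|\le K|A|$.}
$$

\begin{assumption}\label{as-S}
There is $c\in(0,1)$ such that, for every $K$, all sets of sufficiently small measure are $(c,K)$-expanding.
\end{assumption}

\begin{theorem}\label{th-2}
Let Assumptions \ref{as-f}, \ref{as-C} and \ref{as-S} hold. Then Assumption \ref{as-E} holds if and only if no power of $P$ has two disjoint nonempty closed invariant sets. In that case there are $C,\delta>0$ such that, for all Lipschitz $g$,
$$
\sup_x\Big|P^ng(x)-\int g\,d\mu\Big|\le Ce^{-\delta n}\Lip(g).
$$
Moreover, \eqref{main} then holds with $C\|\lambda\|$ in place of $Cn^\beta$, and the MDP holds for every initial point and every $\alpha\in(\frac12,1)$.
\end{theorem}

\begin{remark}\label{rem-1}
Assumption \ref{as-S} holds if $\nu$ dominates a measure $\nu'\ne0$ for which $\|\nu'*1_A\|_2^2=o(|A|)$ as $|A|\to0$. Indeed, in this case
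$$
\int|(A+z)\cap G|\,\nu'(dz)\le\|\nu'*1_A\|_2\sqrt{K|A|}=o(|A|).
$$
One may take any $\nu'$ with $\hat\nu'(k)\to0$, since convolution with it is compact on $L^2$. One may also take any \emph{$L^s$-improving} $\nu'$, that is, one for which convolution is bounded from $L^s$ to $L^2$ for some $s<2$. Cantor measures with any constant dissection ratio are $L^s$-improving (Oberlin \cite{Ob}, Christ \cite{Ch}), and so are their products.
\end{remark}

\begin{remark}
Under Assumptions \ref{as-f} and \ref{as-C}, all invariant measures of all powers of $P$ have densities (Lemma \ref{lem-ac}). Hence Assumption \ref{as-E} is automatic if $f$ preserves Haar measure: each step then contracts the $L^2$ distance from a density to $1$ by the factor $\rho$. It is also automatic if $\supp\nu=\T^d$, since invariant densities are then positive almost everywhere.
\end{remark}

Consider now the recursion in $\R^d$.

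\begin{theorem}\label{th-3}
Let $\xi_1$ be bounded, with $\varlimsup_{t\to\infty}|\E e^{i\langle t,\xi_1\rangle}|<1$. Let $f:\R^d\to\R^d$ be as in Assumption \ref{as-f} on every ball, and let $\|f(x)\|\le a\|x\|+b$ for some norm and some $a<1$. Under Assumption \ref{as-E}, there is $\alpha_0\in[\frac12,1)$ such that the MDP holds for every Lipschitz $H$ with $\int H\,d\mu=0$, every $x\in\R^d$ and every $\alpha\in(\alpha_0,1)$. If $\nu$ dominates a nonzero measure that is $L^s$-improving, or whose Fourier transform vanishes at infinity, then $\alpha_0=\frac12$.
\end{theorem}

Finally we state the expansion theorem, which does not involve $f$.

\begin{theorem}\label{th-exp}
Let Assumption \ref{as-C} hold and put $c=(1-\rho)/128$. For every $K\ge1$ there are integers $J$ and $L$, depending only on $K,\rho,d$, with the following property. If $2\le R_0<R_1<\dots<R_J$ are integers and
\begin{equation}\label{thin}
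|V^{1/R_j}|\le R_{j-1}^{-L},\qquad j=1,\dots,J,
\end{equation}
then $V$ is $(c,K)$-expanding.
\end{theorem}

The essential point is that $c$ does not depend on $K$. Thinness at a single scale is not enough; see Section \ref{sec-6}.

\section{Preliminaries}\label{sec-3}

\subsection{Notation and two Gaussian inequalities}
Fix an integer $\ell\ge\max(2,\Lip(f))$. A \emph{grid of mesh $1/R$} is the partition of $\T^d$ into $R^d$ half-open cubes, or a translate of it. The finitely many inverse branches of $f$ are Lipschitz. So there is $M\ge1$ such that, for all $R$,
\begin{equation}\label{M}
\begin{gathered}
\text{the preimage under $f$ of a cube of side $1/R$ meets}\\
\text{at most $M$ cubes of any grid of mesh $1/R$.}
\end{gathered}
\end{equation}
Measures and densities evolve by $\LL u=\nu*f_*u$, where $f_*$ denotes the image under $f$. By \eqref{M}, $f_*1\le M$, so $\LL$ is bounded on every $L^p$. Also, $\LL$ multiplies the largest mass of a cube of a given grid by at most $M$.

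We use two known inequalities. The first is Sudakov's \cite[Theorem 3.18]{LT}. If $\zeta_1,\dots,\zeta_N$ are centered and jointly Gaussian, with $\E(\zeta_i-\zeta_j)^2\ge s^2$ for $i\ne j$, then
\begin{equation}\label{Sud}
\E\max_i\zeta_i\ge c_0s\sqrt{\log N},
\end{equation}
where $c_0>0$ is an absolute constant. The second is the matrix Gaussian inequality \cite[Theorem 4.1.1]{Tr}. If $U_i$ are $n_1\times n_2$ complex matrices with $\|\sum U_iU_i^*\|\le1$ and $\|\sum U_i^*U_i\|\le1$, and $\gamma_i$ are independent standard Gaussian variables, then
\begin{equation}\label{Tro}
\E\Big\|\sum_i\gamma_iU_i\Big\|\le\sqrt{2\log(n_1+n_2)} .
\end{equation}
It extends from finite to infinite sums by convergence in $L^2$.

\subsection{Scenario}
With $\Lambda$ to be defined in Section \ref{sec-4.3}, put
$$
Z_n=e^{\langle\lambda,S_n\rangle-n\Lambda(\lambda)},\qquad h_n(x)=\E_xZ_n .
$$
We shall verify three properties.

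\medskip
\noindent{\bf (1)} Sets that are thin at many scales are expanding.

\noindent{\bf (2)} The chain leaves expanding sets exponentially fast, from any initial point.

\noindent{\bf (3)} The functions $h_n$ converge exponentially fast in $L^1(\T^d)$.

\medskip
By {\bf (1)} and {\bf (2)}, there is a stopping time at which the law of the chain has almost full dimension at some small scale. By {\bf (3)}, the error in \eqref{main} then stops growing for a definite fraction of the time. Iterating this gain gives the exponent $\beta<1$.

\section{The proofs of Theorems \ref{th-exp} and \ref{th-1}}\label{sec-4}

\subsection{The verification of (1)}
We prove Theorem \ref{th-exp}. Take $J\ge(K/c)^2$. The integer $L\ge2d$ will be chosen at the end. Suppose that $A\subset V$, $|G|\le K|A|$ and
\begin{equation}\label{contr}
\int|(A+z)\setminus G|\,\nu(dz)<c|A| .
\end{equation}
Then $|A|,|G|>0$. Since $|V^{1/R_j}|\ge R_j^{-d}$, condition \eqref{thin} gives $R_j\ge R_{j-1}^{L/d}\ge2R_{j-1}$.

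\medskip
\noindent\emph{Step 1: the choice of a scale.}
Let $F_R$ be the product Fej\'er kernel. It is an even probability density with frequencies in $(-R,R)^d$, and its mass outside the ball of radius $t$ is at most $d/(2Rt)$. Let $Y,\eta_0,\dots,\eta_J$ be independent, with $Y$ uniform on $G$ and $\eta_j$ of density $F_{R_j^2}$. Let $\psi_j$ be the density of $\eta_j+\dots+\eta_J$. Since $\PP(|\eta_i|>1/(2R_i))\le d/R_i$,
\begin{equation}\label{tail}
\PP\big(|\eta_j+\dots+\eta_J|>1/R_j\big)\le 2d/R_j .
\end{equation}
Put $W_j=Y+\eta_j+\dots+\eta_J$ and
$$
w_j(x,z)=\frac{1_{(A+z)\cap G}*\psi_j(x)}{1_G*\psi_j(x)} .
$$
For each $z$, the sequence $w_j(W_j,z)=\PP(Y\in A+z\mid W_0,\dots,W_j)$ is a martingale with values in $[0,1]$. Hence there is $j\in\{1,\dots,J\}$ such that
$$
\int\E\big|w_j(W_j,z)-w_{j-1}(W_{j-1},z)\big|^2\nu(dz)\le1/J .
$$
Fix this $j$, and set
$$
R=R_{j-1}^2,\qquad \omega_z=F_R*\sqrt{w_{j-1}(\cdot,z)} .
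$$
Then $0\le\omega_z\le1$, and the frequencies of $\omega_z$ lie in $(-R,R)^d$. Also, $\omega_z(W_j)$ is the conditional expectation of $\sqrt{w_{j-1}(W_{j-1},z)}$ given $W_j$. By Jensen's inequality and $|\sqrt s-\sqrt t|^2\le|s-t|$,
\begin{equation}\label{om}
\int\E\Big|\sqrt{w_j(W_j,z)}-\omega_z(W_j)\Big|^2\nu(dz)\le J^{-1/2}\le c/K .
\end{equation}

Write $T_zu=u(\cdot-z)$ and define
$$
a=\big(1_A*\psi_j/|A|\big)^{1/2},\qquad b=\big(1_G*\psi_j/|A|\big)^{1/2}.
$$
Then $\|a\|_2=1$, and $b^2$ is at most $K$ times the density of $W_j$. The function $(T_za)^2-w_j(\cdot,z)b^2$ is nonnegative and has integral $|(A+z)\setminus G|/|A|$. Therefore \eqref{contr} and \eqref{om} give
\begin{equation}\label{key}
\int\|T_za-\omega_zb\|_2^2\,\nu(dz)\le4c .
\end{equation}
Thus most translates of $a$ are close to one fixed function multiplied by a bounded function of low frequency.

\medskip
\noindent\emph{Step 2: the representation of characters.}
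For $k\in R\Z^d$, let $\Pi_k$ and $\Pi_k'$ be the orthogonal projections in $L^2$ on the frequencies in $k+[0,R)^d$ and $k+[-R,2R)^d$, respectively. Put $a_k=\Pi_ka$ and $b_k=\Pi_k'b$, so that $\sum_k\|b_k\|_2^2\le3^dK$. Call $k$ \emph{good} if $a_k\ne0$ and
$$
\int\|\Pi_k(T_za-\omega_zb)\|_2^2\,\nu(dz)\le16c\|a_k\|_2^2,
\qquad \|b_k\|_2^2\le4\cdot3^dK\|a_k\|_2^2 .
$$
The indices violating the first inequality contribute at most $1/4$ to $\sum\|a_k\|_2^2$, by \eqref{key}. The same is true of the second inequality. So
\begin{equation}\label{half}
\sum_{k\text{ good}}\|a_k\|_2^2\ge\tfrac12 .
\end{equation}

Regard $U(z)=\Pi_0T_z^*\omega_z\Pi_0'$ as an $R^d\times(3R)^d$ matrix. Its norm is at most one, and it does not depend on $k$. For good $k$ put
$$
g_k(z)=\big(U(z)(\bar e_kb_k),\bar e_ka_k\big)\big/\|a_k\|_2^2,
\qquad\text{where }(u,v)=\int u\bar v\,dx .
$$
We have $T_za_k=\overline{e_k(z)}\,e_k\,T_z(\bar e_ka_k)$, and $\omega_zT_za_k$ lies in the range of $\Pi_k'$. Hence
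$$
e_k(z)g_k(z)-1=(\omega_zb-T_za,\,T_za_k)/\|a_k\|_2^2,
$$
and so $\|g_k-\bar e_k\|_{L^2(\nu)}\le4\sqrt c$. By Cram\'er's condition, distinct characters are at distance at least $\sqrt{2(1-\rho)}$ in $L^2(\nu)$. By the choice of $c$,
\begin{equation}\label{sep}
\|g_k-g_{k'}\|_{L^2(\nu)}\ge\sqrt{(1-\rho)/2}\qquad\text{for good }k\ne k' .
\end{equation}

\medskip
\noindent\emph{Step 3: the number of good indices.}
We use a standard entropy estimate for the trace class, of the kind known from the bounds on quantum random access codes \cite{Na}. Let $(\varphi_m)$ be a real orthonormal basis of $L^2(\nu)$, and put $U_m=\int U(z)\varphi_m(z)\,\nu(dz)$. By Parseval's identity, $\sum U_mU_m^*=\int UU^*d\nu$ and $\sum U_m^*U_m=\int U^*U\,d\nu$, so both have norm at most one. With independent standard Gaussian variables $\gamma_m,\gamma_m'$, let
$$
\Xi=\sum_m(\gamma_m+i\gamma_m')U_m,\qquad
\zeta_k=\operatorname{Re}\big(\Xi(\bar e_kb_k),\bar e_ka_k\big)\big/\|a_k\|_2^2 .
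$$
For good $k,k'$ we have
$$
\E(\zeta_k-\zeta_{k'})^2=\|g_k-g_{k'}\|_{L^2(\nu)}^2,\qquad
|\zeta_k|\le2\sqrt{3^dK}\,\|\Xi\| .
$$
Apply \eqref{Sud}, \eqref{sep} and \eqref{Tro} to any $N$ good indices. The result is $\log N\le C_0K\log R$, with $C_0=C_0(\rho,d)$. So the set $\Omega$ of all frequencies in the cubes $k+[0,R)^d$ with good $k$ satisfies
$$
\#\Omega\le R^{d+C_0K}\le R_{j-1}^{L/2},
$$
provided that $L\ge4(d+C_0K)$.

\medskip
\noindent\emph{Step 4: the contradiction.}
Let $D=A^{1/R_j}$. By \eqref{tail}, $\|a1_{D^c}\|_2^2\le2d/R_j$. Each Fourier coefficient of $a1_D$ has modulus at most $|D|^{1/2}\le R_{j-1}^{-L/2}$. Projecting $a$ on the frequencies in $\Omega$ and using \eqref{half}, we obtain
$$
2^{-1/2}\le(2d/R_j)^{1/2}+R_{j-1}^{-L/4}\le(2d\,2^{-L/d})^{1/2}+2^{-L/4}.
$$
This is false for large $L$. Theorem \ref{th-exp} is proved. \qed

\subsection{The verification of (2)}
In this subsection $c\in(0,1)$ and $\theta\in(0,1]$ are arbitrary. Put
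\begin{equation}\label{K}
p=1+\theta,\qquad K_1=(8/c)^{1/\theta},\qquad K=2K_1^p .
\end{equation}

\begin{lemma}\label{lem-p}
If a bounded function $v\ge0$ vanishes outside a $(c,K)$-expanding set, then $\|\nu*v\|_p^p\le(1-c/8)\|v\|_p^p$.
\end{lemma}

\begin{proof}
Assume that $\|v\|_p=1$, and put $y=\nu*v$. Under the probability measure $v(x)^pdx\,\nu(dz)$, the ratio $\chi=y(x+z)/v(x)$ satisfies $\E\chi^\theta=\|y\|_p^p$ and $\E\chi^p\le1$.

Let $A_t=\{v>t\}$ and $G_t=\{y>t/K_1\}$. Then
$$
\int_0^\infty|A_t|\,d(t^p)=1,\qquad \int_0^\infty|G_t|\,d(t^p)\le K/2 .
$$
So the levels $t$ with $|G_t|\le K|A_t|$ carry at least half of the first integral. If $x\in A_t$ and $x+z\notin G_t$, then $\chi<1/K_1$. Hence
$$
\PP(\chi<1/K_1)\ge\int_0^\infty\!\!\int|(A_t+z)\setminus G_t|\,\nu(dz)\,d(t^p)\ge c/2 .
$$
By H\"older's inequality, $\E\chi^\theta\le K_1^{-\theta}+(1-c/2)^{1/p}\le c/8+1-c/4$.
\end{proof}

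The gain in Lemma \ref{lem-p} does not depend on $\theta$, while the loss caused by $f$ vanishes as $\theta\to0$.

\begin{lemma}\label{lem-esc}
Let $M^\theta\le e^{c/16}$, let $R$ be a positive integer, and let $\mathcal I\subset\{0,\dots,n-1\}$. If the sets $f(A_m)^{1/R}$, $m\in\mathcal I$, are $(c,K)$-expanding, then for every $x$
$$
\PP_x(X_m\in A_m,\ m\in\mathcal I)^p\le R^{d\theta}\exp\Big(\frac{cn}{16}-\frac{c\,\#\mathcal I}8\Big).
$$
\end{lemma}

\begin{proof}
Let $Q_0=[0,1/R)^d$. For a finite measure $u$ put
$$
\mathcal N(u)=R^d\int u(y+Q_0)^p\,dy .
$$
This is the average of $\sum_Qu(Q)^p$ over all grids of mesh $1/R$. So $\mathcal N(\delta_x)=1$ and $u(\T^d)^p\le R^{d\theta}\mathcal N(u)$. By \eqref{M},
$$
u(f^{-1}Q')^p\le M^\theta\sum_Qu(Q\cap f^{-1}Q')^p .
$$
Summing over the cubes $Q'$ of a grid gives $\mathcal N(f_*u)\le M^\theta\mathcal N(u)$.

Convolution with $\nu$ never increases $\mathcal N$. If $u$ is carried by $A_m$ with $m\in\mathcal I$, then Lemma \ref{lem-p} applies to $v(y)=f_*u(y+Q_0)$ and gives $\mathcal N(\nu*f_*u)\le e^{-c/8}\mathcal N(f_*u)$. It remains to apply these inequalities successively to the law of the chain, killed outside $A_m$ at the times $m\in\mathcal I$.
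\end{proof}

\subsection{The verification of (3)}\label{sec-4.3}
By Theorem \ref{th-A} in the Appendix, there is $p>1$ such that $1$ is a simple eigenvalue of $\LL$ on $L^p$, and the rest of the spectrum lies in an open disc of radius $\kappa<1$. We now follow Nagaev's method (see \cite{HH}).

The operators $\LL_\lambda u=\LL(e^{\langle\lambda,H\rangle}u)$ depend analytically on $\lambda\in\mathbb C^{d'}$. For small $\lambda$ they have a simple leading eigenvalue $e^{\Lambda(\lambda)}$, with $\Lambda$ analytic and $\Lambda(0)=0$. The operators $e^{-n\Lambda(\lambda)}\LL_\lambda^n$ converge in norm with error $O(\kappa^n)$, uniformly in small $\lambda$. Since $\int uh_n\,dx=e^{-n\Lambda(\lambda)}\int\LL_\lambda^nu\,dx$, it follows that
\begin{equation}\label{L1}
\int|h_n-h_m|\,dx\le C\kappa^m,\qquad n\ge m .
\end{equation}
Taking for $u$ the density of $\mu$ gives $\log\E_\mu e^{\langle\lambda,S_n\rangle}=n\Lambda(\lambda)+O(1)$ for small complex $\lambda$. By Cauchy's estimates, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=\lim n^{-1}\E_\mu S_nS_n^*=B$. The series \eqref{B} converges because of the spectral gap.

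\subsection{From densities to initial points}\label{sec-4.4}
Let $\lambda$ be real, with $\|\lambda\|\Lip(H)\le1$. By the Markov property,
$$
\Delta(n)=\sup_x|\log h_n(x)|
$$
is subadditive. We have to show that $\Delta(n)\le Cn^\beta$.

\begin{lemma}\label{lem-flat}
Let $t$ be even and $R=\ell^t$. Let $u$ be a measure with $u(Q)\le DR^{-d}$ for all cubes $Q$ of a grid of mesh $1/R$. Then
$$
\int h_t\,du\le e^2\int h_{t/2}\,du+CD\kappa^{t/2},
$$
and the same holds with $h_t$ and $h_{t/2}$ interchanged.
\end{lemma}

\begin{proof}
Run the chain from $x$ and $y$ with the same noise. If $|x-y|\le\ell^{-t}$ and $n\le t$, the two values of $S_n$ differ by at most $\Lip(H)$. Hence $h_n(x)\le e\,h_n(y)$. So spreading $u$ uniformly inside each cube changes each integral by a factor of at most $e$. The resulting density is at most $D$, and \eqref{L1} applies.
\end{proof}

\noindent\emph{Step 1: the constants.}
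Take $c$ from Theorem \ref{th-exp}, and $\theta$ with $M^\theta\le e^{c/16}$. Take $K$ from \eqref{K}, and then $J,L$ from Theorem \ref{th-exp}. Choose $\varepsilon\in(0,1)$ and an even integer $a$ such that
$$
\ell^\varepsilon\le\kappa^{-1/4},\qquad a\varepsilon\ge2L,\qquad M\kappa^{a/4}\le e^{-1}.
$$
For a large integer $w$, put $t_j=a^jw$ and $R_j=\ell^{t_j}$, $0\le j\le J$.

\medskip
\noindent\emph{Step 2: a stopping time.}
Fix $x$, and for each $j$ fix a grid of mesh $1/R_j$. Let $A_{m,j}$ be the union of its cubes $Q$ for which $\PP_x(X_m\in Q)>R_j^{\varepsilon-d}$. Put
$$
A_m=\bigcap_{j=1}^JA_{m,j},\qquad \tau=\min\{m\ge0:X_m\notin A_m\}.
$$
The set $A_{m,j}$ consists of at most $R_j^{d-\varepsilon}$ cubes. So, for large $w$,
$$
|f(A_m)^{2/R_j}|\le(\ell+4)^dR_j^{-\varepsilon}\le R_{j-1}^{-L},\qquad 1\le j\le J .
$$
By Theorem \ref{th-exp}, the sets $f(A_m)^{1/R_J}$ are $(c,K)$-expanding. By Lemma \ref{lem-esc}, there is a positive integer $C_1$, depending only on $f$ and $\nu$, such that
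\begin{equation}\label{tau}
\PP_x(\tau\ge C_1w)\le e^{-w}.
\end{equation}

On $\{\tau<C_1w\}$, let $\iota$ be the least $j\ge1$ with $X_\tau\notin A_{\tau,j}$, and let $\tau'$ be the least multiple of $w$ with $\tau'\ge\tau$. Put
$$
\sigma=\tau'+t_\iota,\qquad \sigma'=\tau'+t_\iota/2 .
$$
On $\{\tau\ge C_1w\}$ put $\sigma=\sigma'=C_1w$. Both are stopping times. Their values are multiples of $w$ in $[w,C_2w]$, where $C_2=C_1+a^J$.

Since $|\log Z_n|\le C\|\lambda\|n$, we can choose $\lambda_0$, independently of $w$, so that $|\log Z_n|\le n/(4C_2)$ for $\|\lambda\|\le\lambda_0$. Put $r=\Delta(w)/w$. Then
\begin{equation}\label{Zb}
Z_ne^{rm}\le e^{w/2}\qquad\text{for }n,m\le C_2w .
\end{equation}
Along the multiples of $w$, the process $Z_ne^{-rn}$ is a supermartingale and $Z_ne^{rn}$ is a submartingale. Therefore
\begin{equation}\label{opt}
\E_xZ_{\sigma'}e^{-r\sigma'}\le1\le\E_xZ_{\sigma'}e^{r\sigma'} .
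\end{equation}

\medskip
\noindent\emph{Step 3: the error does not grow between $\sigma'$ and $\sigma$.}
Fix $m<C_1w$, $j$ and a sign, and consider the measure
$$
u(\cdot)=\E_x\big[Z_{\tau'}e^{\pm r\sigma'};\ \tau=m,\ \iota=j,\ X_{\tau'}\in\cdot\,\big].
$$
Restricted to $\{\tau=m,\iota=j\}$, the law of $X_m$ gives mass at most $R_j^{\varepsilon-d}$ to each cube of the $j$th grid. Each of the at most $w$ further steps multiplies this bound by at most $M$. By \eqref{Zb}, Lemma \ref{lem-flat} applies to $u$ with $t=t_j$ and $D=e^{w/2}M^wR_j^\varepsilon$. Moreover,
$$
D\kappa^{t_j/2}\le e^{w/2}M^w\kappa^{t_j/4}\le e^{-w/2}.
$$
Sum over the $O(w)$ pairs $(m,j)$ and use the Markov property. We find that each of the two numbers
$$
\E_x\big[Z_\sigma e^{\pm r\sigma'};\tau<C_1w\big],\qquad
\E_x\big[Z_{\sigma'}e^{\pm r\sigma'};\tau<C_1w\big]
$$
is at most $e^2$ times the other, plus $Cwe^{-w/2}$. By \eqref{tau} and \eqref{Zb}, the event $\{\tau\ge C_1w\}$ contributes at most $e^{-w/2}$ to any of these expectations.

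On $\{\tau<C_1w\}$ we have $\sigma-\sigma'\ge w$, and hence $\sigma'\le(1-1/C_2)\sigma$. Put $r_1=(1-1/C_2)r$. For $w\ge w_0$, where $w_0$ does not depend on $x$ or $\lambda$, \eqref{opt} now gives
$$
\E_xZ_\sigma e^{-r_1\sigma}\le e^3,\qquad \E_xZ_\sigma e^{r_1\sigma}\ge e^{-3}.
$$
Since $\sigma\ge w$, with $r_2=r_1+3/w$ we obtain
\begin{equation}\label{gain}
\E_xZ_\sigma e^{-r_2\sigma}\le1\le\E_xZ_\sigma e^{r_2\sigma}.
\end{equation}

\medskip
\noindent\emph{Step 4: the iteration.}
We claim that $\Delta(n)\le r_2n+C_2rw$ for all multiples $n$ of $w$. For $n\le C_2w$ this follows from subadditivity. For larger $n$ it follows by induction from \eqref{gain} and the identity $h_n(x)=\E_x[Z_\sigma h_{n-\sigma}(X_\sigma)]$.

Take $n=Tw$ with $T=2C_2^2$. Then
$$
\Delta(Tw)\le(T-C_2)\Delta(w)+3T,\qquad w\ge w_0 .
$$
Define $\beta\in(0,1)$ by $T^\beta=T-C_2$. It follows that $\Delta(T^iw_0)\le CT^{i\beta}$. Expanding $\lfloor n/w_0\rfloor$ in base $T$ and using subadditivity, we get $\Delta(n)\le Cn^\beta$ for all $n$. This is \eqref{main}.

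If $\beta<2\alpha-1$, then \eqref{main} gives, for every $\lambda\in\R^{d'}$,
$$
\lim_{n\to\infty}\frac1{n^{2\alpha-1}}\log\E_x\exp\big(n^{2\alpha-1}\langle\lambda,S_n^\alpha\rangle\big)
=\frac12\langle\lambda,B\lambda\rangle .
$$
The MDP follows from the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, whether or not $B$ is singular. \qed

\section{The proofs of Theorems \ref{th-2} and \ref{th-3}}\label{sec-5}

\subsection{The proof of Theorem \ref{th-2}}
Under Assumption \ref{as-S} one scale suffices, and the waiting time $\tau$ is short compared with the time during which the smoothed chain stays close to the original one. In the next lemma $\lambda$ may be complex. The case $Z_n\equiv1$ does not need Assumption \ref{as-E}.

\begin{lemma}\label{lem-sup}
For each $\kappa\in(0,1)$ there is $\delta>0$ with the following property. Let $g$ be Lipschitz and $g_n(x)=\E_xZ_ng(X_n)$. Suppose that $\|\lambda\|\le1$, and that $|Z_n|\le e^{\delta n}$ and $\int|g_n|\,dx\le C\kappa^n$ for all $n$. Then $\sup_x|g_n(x)|\le C'e^{-\delta n}$. The constant $C'$ does not depend on $\lambda$, and depends on $g$ only through $C$, $\sup|g|$ and $\Lip(g)$.
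\end{lemma}

\begin{proof}
Take $c$ from Assumption \ref{as-S}. Choose $\theta$ and $\varepsilon>0$ with
$$
M^\theta\le e^{c/16},\qquad \ell^{2d\theta}\le e^{c/128},\qquad \ell^{\varepsilon}\le\kappa^{-1/4},
$$
and define $K$ by \eqref{K}. Fix $x$ and $n$, and put $R=\ell^{2n}$ and $n_1=\lfloor n/4\rfloor$. Let $A_m$ be the union of the cubes $Q$ of a grid of mesh $1/R$ for which $\PP_x(X_m\in Q)>R^{\varepsilon-d}$. Let $\tau=\min\{m:X_m\notin A_m\}$.

The sets $f(A_m)^{1/R}$ have measure $O(R^{-\varepsilon})$, so they are $(c,K)$-expanding for large $n$. By Lemma \ref{lem-esc}, $\PP_x(\tau\ge n_1)\le Ce^{-cn/256}$.

Let $u_m=\PP_x(\tau=m,X_m\in\cdot)$, for $m<n_1$. Running two chains with the same noise shows that $\Lip(g_{n-m})\le C\ell^ne^{\delta n}$. Spreading $u_m$ uniformly inside each cube gives
$$
\int|g_{n-m}|\,du_m\le CR^\varepsilon\kappa^{3n/4}+C\ell^ne^{\delta n}/R
\le C\kappa^{n/4}+C2^{-n}e^{\delta n}.
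$$
By the Markov property at time $\tau\wedge n_1$,
$$
|g_n(x)|\le Ce^{\delta n}\PP_x(\tau\ge n_1)+e^{\delta n}\sum_{m<n_1}\int|g_{n-m}|\,du_m .
$$
This is $O(e^{-\delta n})$ if $\delta$ is small in terms of $c$ and $\kappa$.
\end{proof}

Two disjoint nonempty closed sets, invariant under a power of $P$, carry distinct invariant measures, by the Feller property. Conversely, suppose that Assumption \ref{as-E} fails. Then some power $P^l$ has two distinct ergodic measures $\mu_1,\mu_2$, and we may take for $l$ a multiple of the integer in Theorem \ref{th-A}. For Lipschitz $g$, that theorem and Lemma \ref{lem-sup}, applied to $P^lg-g$, show that $P^{nl}g$ converges uniformly. The limit is continuous, and by the ergodic theorem it equals $\int g\,d\mu_i$ on $\supp\mu_i$. So the two supports are disjoint. They are closed and invariant under $P^l$.

Now let Assumption \ref{as-E} hold. Lemma \ref{lem-sup}, applied to $g-\int g\,d\mu$ with $Z_n\equiv1$, gives the stated exponential convergence. Next apply it with $g=h_1-1$, for which $g_n=h_{n+1}-h_n$. By \eqref{L1}, we conclude that $h_n(x)$ is bounded uniformly in $n$, $x$ and small complex $\lambda$. It is analytic in $\lambda$ and equals $1$ at $\lambda=0$. So $|\log h_n(x)|\le C\|\lambda\|$ near zero, and the G\"artner--Ellis theorem applies for every $\alpha\in(\frac12,1)$. \qed

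\subsection{The proof of Theorem \ref{th-3}}
Increasing $a$ slightly, we may assume that the norm is smooth away from the origin. A sufficiently large ball $D=\{\|x\|\le r\}$ satisfies $f(D)+\supp\nu\subset D$, and the chain enters it by a deterministic time depending on $x$. The time before entrance changes $S_n$ by a bounded amount. So it suffices to prove \eqref{main}, or its version in Theorem \ref{th-2}, uniformly for $x\in D$.

Place $D$ inside a cube, and form the torus whose period is twice the side of the cube. Fold the torus onto the cube by reflections, and then send the points outside $D$ into $D$ by $x\mapsto r^2x/\|x\|^2$. The resulting map $\pi$ is the identity on $D$, and $f\circ\pi$ satisfies Assumption \ref{as-f}. The chain on the torus with the map $f\circ\pi$ enters $D$ in one step, and coincides there with the original chain. The hypotheses on the noise and Assumption \ref{as-E} pass to the torus. It remains to apply Theorems \ref{th-1} and \ref{th-2} and Remark \ref{rem-1} to $H\circ\pi$. \qed

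\section{Exotic examples}\label{sec-6}

\subsection{Noise of dimension zero}
We construct a noise on $\T$ that satisfies Assumption \ref{as-C} but not Assumption \ref{as-S}. Let $N_j=2^{2^j}$, $j\ge0$. The uniform law on $\{m/N_{j+1}:0\le m<N_j\}$ has Fourier coefficients of modulus at most $2^{-1/2}$ for $N_j/2\le|k|\le N_{j+1}/2$. By Hoeffding's inequality, there is a sample of $n_j=C2^j$ points from this law whose empirical measure $\nu_j$ satisfies $|\hat\nu_j(k)|\le3/4$ for these $k$. So $\nu=\nu_0*\nu_1*\cdots$ satisfies Assumption \ref{as-C} with $\rho=3/4$.

The support of $\nu$ is covered by $e^{O(j^2)}$ intervals of length $1/N_{j+1}$, so it has box dimension zero. Hence, for any Lipschitz $f$, every $P^n(x,\cdot)$ is carried by a set of dimension zero. In the setting of Theorem \ref{th-1}, all these measures are singular with respect to $\mu$.

Let $\Sigma_t$ be the set of sums of $t$ points of $\supp\nu_j$, and put
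$$
V_t=N_j^{-1}\Z+\Sigma_t+[0,t/N_{j+1}].
$$
Then $V_t+\supp\nu\subset V_{t+1}$ and $1/N_j\le|V_t|\le t\binom{n_j+t}t/N_j$. For $t=\lfloor\varepsilon n_j\rfloor$ with a small fixed $\varepsilon$, the binomial coefficient is at most $N_j^{1/2}$. So $|V_t|\to0$ as $j\to\infty$. Moreover, some $s<t$ satisfies
$$
|V_{s+1}|\le N_j^{1/(t-1)}|V_s|\le K|V_s|,
$$
with $K$ independent of $j$. Thus Assumption \ref{as-S} fails. The $1/N_{j+1}$-neighborhood of $V_s$ also has measure tending to zero, so one scale is not enough in Theorem \ref{th-exp}.

\subsection{Absence of atoms is not enough}
Let $f(x)=x$ on $\T$, $N_0=2$ and $N_{j+1}=N_j^{j+2}$. Take $\xi_1=\sum_j(\epsilon_j-\epsilon_j')/N_j$, with independent fair $\epsilon_j,\epsilon_j'\in\{0,1\}$. The law $\nu$ has no atoms, and Assumptions \ref{as-f} and \ref{as-E} hold. Also, $\hat\nu\ge0$ and $\hat\nu(N_j)\ge1-C(N_j/N_{j+1})^2$.

The function $H(x)=\sum_jN_j^{-2}\cos2\pi N_jx$ is Lipschitz. For $n=N_j^{j+1}$ and large $j$,
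$$
\E_0S_n\ge N_j^{-2}\sum_{m<n}\hat\nu(N_j)^m\ge\tfrac12n^{1-2/(j+1)} .
$$
Since $H$ is bounded, the MDP would imply $\E_0|S_n|=O(n^\alpha)$. So it fails for every $\alpha<1$.

\appendix
\section{Initial laws with a density}

Throughout the Appendix, Assumptions \ref{as-f} and \ref{as-C} hold.

\begin{theorem}\label{th-A}
There is $p>1$ such that the essential spectral radius of $\LL$ on $L^p$ is less than one. For some integer $l\ge1$, the operators $\LL^{n+l}-\LL^n$ tend to zero exponentially fast in norm. Under Assumption \ref{as-E}, the eigenvalue $1$ is simple and is the only point of the spectrum on the unit circle.
\end{theorem}

\begin{lemma}\label{lem-ac}
Every invariant probability measure of a power of $P$ has a density.
\end{lemma}

\begin{proof}
Averaging over the iterates reduces the claim to $P$ itself. Since $\LL$ preserves absolute continuity and mass, the absolutely continuous and singular parts of an invariant measure are invariant. So suppose that $\mu$ is singular and invariant.

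Take $c,\theta,K,J,L$ as in Section \ref{sec-4.4}, and a compact null set $A$ with $\mu(A)\ge1-\varepsilon$. The set $f(A)$ is also compact and null. So we can choose $R_0<\dots<R_J$ successively with $|f(A)^{2/R_j}|\le R_{j-1}^{-L}$. By Theorem \ref{th-exp}, $f(A)^{1/R_J}$ is $(c,K)$-expanding.

With probability at least $1/2$, the stationary chain is outside $A$ at no more than $2\varepsilon n$ of the times $m<n$. On the other hand, apply Lemma \ref{lem-esc} and sum over the possible sets of these times. If $\varepsilon$ is small in terms of $c$, this shows that the same probability tends to zero, a contradiction.
\end{proof}

\begin{lemma}\label{lem-w}
For every $\varepsilon>0$ there are continuous functions $q>0$ and $\phi\ge0$ such that
\begin{equation}\label{adm}
f_*(\nu*q)\le e^\phi q\quad\text{a.e.},
\end{equation}
and $\int\phi\circ f\,d\mu<\varepsilon$ for all invariant probability measures $\mu$.
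\end{lemma}

\begin{proof}
Write $\mathscr Kq=f_*(\nu*q)$. First fix $\mu$, and let $v$ be the density of $f_*\mu$, so that $\mathscr Kv=v$. For $q_t=\min(v,t)+1/t$ we have $\mathscr Kq_t\le\min(v,Mt)+M/t$. So $\mathscr Kq_t/q_t\le M$, and $\varlimsup_{t\to\infty}\mathscr Kq_t/q_t\le1$ on $\{v>0\}$. By dominated convergence,
$$
\int\log^+(\mathscr Kq/q)\,v\,dx<\varepsilon
$$
for $q=q_t$ with large $t$. The inequality persists for a continuous $q$ with values in $[1/t,t+1/t]$ that is close enough to $q_t$ in $L^1$. By Assumption \ref{as-f}, $\log^+(\mathscr Kq/q)$ is then bounded and almost everywhere continuous. So it has a continuous majorant $\phi$ with $\int\phi v\,dx<\varepsilon$.

The functions $\phi$ that satisfy \eqref{adm} for some $q$ form a convex set: take weighted geometric means of the functions $q$ and use H\"older's inequality. The invariant measures form a compact convex set, and $\int\phi\circ f\,d\mu$ is bilinear and continuous. By the minimax theorem, one $\phi$ serves for all $\mu$.
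\end{proof}

\begin{lemma}\label{lem-L2}
Let $q>0$ be continuous and $\bar q=\nu*q$. The operator $\mathscr Cg=\bar q^{-1/2}\,\nu*(q^{1/2}g)$ is a contraction of $L^2$ whose essential norm is at most $\sqrt\rho$.
\end{lemma}

\begin{proof}
The first claim is the Cauchy--Schwarz inequality. For a cube $Q$ of a fixed grid, let $\nu_Q=\nu(\cdot\mid Q)$; cubes with $\nu(Q)=0$ are omitted. We use weak limits of characters, a standard device (see \cite{HMP}). Let $k_i$ be distinct, with $e_{k_i}\to\chi$ weakly in $L^2(\nu)$. Then $\|\chi\|_{L^2(\nu)}^2=\lim_i\lim_j\hat\nu(k_j-k_i)\le\rho$. Conditioning $\chi$ on the grid does not increase its norm, so
\begin{equation}\label{loc}
\varlimsup_{k\to\infty}\sum_Q\nu(Q)|\hat\nu_Q(k)|^2\le\rho .
\end{equation}

Define $\mathscr C_Q$ in the same way as $\mathscr C$, with $\nu_Q$ in place of $\nu$. By the Cauchy--Schwarz inequality, $|\mathscr Cg|^2\le\sum_Q\nu(Q)|\mathscr C_Qg|^2$. Given $s>0$, take the grid so fine that $|\sqrt{q(y)/q(y')}-1|\le s$ whenever $|y-y'|$ is at most its mesh. Then $|\mathscr C_Qg-\nu_Q*g|\le s\,\nu_Q*|g|$, and hence
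$$
\|\mathscr Cg\|_2\le\Big(\sum_Q\nu(Q)\|\nu_Q*g\|_2^2\Big)^{1/2}+s\|g\|_2 .
$$
By \eqref{loc}, the essential norm is at most $\sqrt\rho+s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-A}]
Choose $\varepsilon$ with $e^\varepsilon\rho<1$, take $q$ and $\phi$ from Lemma \ref{lem-w}, and put $\Phi=\phi\circ f$. Consider the analytic family $\mathscr T_\zeta u=\LL(e^{\zeta\Phi}u)$.

\smallskip
\noindent\emph{The estimate in $L^2$.}
Let $\operatorname{Re}\zeta=-1/2$. Then $\bar q^{-1/2}\mathscr T_\zeta\,\bar q^{1/2}=\mathscr C\mathscr F$, where $\mathscr Fu=q^{-1/2}f_*(e^{\zeta\Phi}\bar q^{1/2}u)$. By \eqref{adm} and the Cauchy--Schwarz inequality, $|\mathscr Fu|^2\le f_*|u|^2$, so $\mathscr F$ is a contraction. By Lemma \ref{lem-L2}, $\mathscr T_\zeta^n$ has norm at most $C$ and essential norm at most $C\rho^{n/2}$ on $L^2$.

\smallskip
\noindent\emph{The estimate in $L^1$.}
For any points $x_n$, the limit points of $n^{-1}\sum_{m<n}P^m(x_n,\cdot)$ are invariant. Hence $\sup_x\E_x\sum_{m<n_0}\Phi(X_m)<\varepsilon n_0$ for some $n_0$. For a small $s>0$, this gives
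$$
\sup_x\E_x\exp\Big(s\sum_{m<n_0}\Phi(X_m)\Big)\le e^{\varepsilon sn_0}.
$$
So, for $\operatorname{Re}\zeta=s$ and multiples $n$ of $n_0$, the norm of $\mathscr T_\zeta^n$ on $L^1$ is at most $e^{\varepsilon sn}$.

\smallskip
\noindent\emph{Interpolation.}
Define $\vartheta\in(0,1)$ and $p$ by $(1-\vartheta)s=\vartheta/2$ and $1/p=1-\vartheta/2$. Let $E_i$ be the conditional expectation on the standard grid of mesh $2^{-i}$. Stein's interpolation theorem \cite{St} gives
$$
\|\LL^n(1-E_i)\|_{p}\le(2e^{\varepsilon sn})^{1-\vartheta}
\exp\Big(\vartheta\int\log\|\mathscr T^n_\zeta(1-E_i)\|_2\,\varpi(d\zeta)\Big),
$$
where $\varpi$ is the normalized harmonic measure on the line $\operatorname{Re}\zeta=-1/2$. As $i\to\infty$, the norm under the integral decreases to the essential norm. Since $E_i$ has finite rank, the essential spectral radius of $\LL$ on $L^p$ is at most $(e^\varepsilon\rho)^{\vartheta/2}<1$.

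\smallskip
\noindent\emph{The spectrum on the unit circle.}
The operator $\LL$ is a contraction of $L^1$. So it has no eigenvalues outside the closed unit disc, and its finitely many eigenvalues on the circle are semisimple. Let $\LL u=\omega u$ with $|\omega|=1$ and $\|u\|_1=1$, and write $u=\chi|u|$. Then $|u|$ is an invariant density. For the corresponding stationary chain, $\E(\chi(X_0)\mid X_1)=\omega\chi(X_1)$. Since $|\chi|=1$, this forces $\chi(X_0)=\omega\chi(X_1)$ a.s. Thus $\chi^k|u|$ is an eigenfunction for $\omega^k$, for every $k$, and $\omega$ must be a root of unity. Take for $l$ a common multiple of the orders of these roots.

Finally, the positive and negative parts of a real fixed point of $\LL^l$ are again fixed. Under Assumption \ref{as-E} they are multiples of the density of $\mu$, which proves the last claim.
\end{proof}

\end{document}
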